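# Maximum 2-Matchings Excluding Hamilton-Laceable Sets without Knowing the Hamilton Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa gave a min-max theorem and an algorithm for maximum $\mathcal U$-free 2-matchings in bipartite graphs in which every $U\in\mathcal U$ induces a Hamilton-laceable subgraph. The algorithm tests edge sets for $\mathcal U$-freeness and inserts Hamilton paths of these subgraphs. We ask what can be computed when the paths are only known to exist.

For the same class of instances, we compute the optimal value and a minimizer of the min-max formula in polynomial time, using only an oracle that tells whether a vertex set belongs to $\mathcal U$. The value is also computable for weights that are vertex-induced on each member of $\mathcal U$.

In contrast, finding an optimal solution is NP-hard, even if $\mathcal U$ is listed explicitly and an additive error of $n^{1-\eta}$ is allowed for a fixed $\eta>0$. Unless P = NP, neither a freeness oracle nor a Hamilton path oracle suffices by itself to find one in polynomial time. Each of the three oracles does suffice for a polynomial-time approximation scheme in the unweighted case.

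## 1 Introduction

Restricted 2-matchings lie between matchings and Hamilton cycles, and a basic task is to decide which restrictions keep them tractable. Let $G=(V,E)$ be a simple bipartite graph with color classes $V^+$ and $V^-$, and let $n=|V|$ and $m=|E|$. For $U\subseteq V$ and $F\subseteq E$, write $U^\pm=U\cap V^\pm$, and let $F[U]$ be the set of edges of $F$ with both ends in $U$.

A *2-matching* is an edge set with at most two edges at each vertex, and a *2-factor* has exactly two. For $\mathcal U\subseteq 2^V$, a 2-matching $F$ is *$\mathcal U$-free* if $|F[U]|\le |U|-1$ for all $U\in\mathcal U$. We denote the maximum size of such an $F$ by $\nu(G,\mathcal U)$.

**Definition 1** (Laceable instances)**.** A set $U\subseteq V$ is *laceable* if $|U^+|=|U^-|\ge2$ and $G[U]$ has a Hamilton $u$–$v$ path for all $u\in U^+$ and $v\in U^-$. An instance $(G,\mathcal U)$ is *laceable* if every member of $\mathcal U$ is laceable.

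Singletons, pairs and unbalanced sets impose no constraint, so nothing is lost by omitting them.

Takazawa [11] extended matching theory to laceable instances, with laceable sets in the role of blossoms. The analogy has one limitation. A blossom is discovered together with the structure needed to expand it, whereas laceability only asserts that the required paths exist. This leads to our question.

> Does one have to know the Hamilton paths, or is it enough to know that they exist?

### 1.1 Previous Work

For $C_4$-free 2-matchings in bipartite graphs, Király [5] proved a min-max theorem, and Hartvigsen [2] and Pap [8] designed algorithms. Makai [6] gave a linear programming formulation for weights that are vertex-induced on every square.

Takazawa [11] generalized the min-max theorem and the algorithms to laceable instances. The running time is stated as $O(n^3\gamma+n^2m)$, where $\gamma$ is the time for testing $\mathcal U$-freeness [11, Theorem 8]. This bound has no term for finding Hamilton paths. His later framework of excluded $t$-factors [12] covers vertex-induced weights as well. Its running times have one parameter for testing feasibility and another for expanding shrunk sets, so they are polynomial provided that both operations are.

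In general graphs, Iwamasa, Kobayashi, and Takazawa [3] treat classes of edge-disjoint forbidden subgraphs, and Noguchi and Terao [7] give an approximation scheme for excluding prescribed triangles and squares. The forbidden structures there have bounded size, so our question does not arise.

### 1.2 Our Contribution

The answer depends on how $\mathcal U$ is accessed and on what is to be computed.

**Definition 2** (Oracles)**.**

- The *membership oracle* tells whether a given vertex set belongs to $\mathcal U$.
- The *freeness oracle* tells whether a given 2-matching is $\mathcal U$-free.
- The *path oracle* receives $U\subseteq V$, $u\in U^+$ and $v\in U^-$. It returns a Hamilton $u$–$v$ path of $G[U]$ if $U\in\mathcal U$, and otherwise reports that $U\notin\mathcal U$.

An explicit list of $\mathcal U$ implements the first two oracles, and the path oracle implements the first. The following table therefore covers every combination. Algorithms are deterministic and need only work on laceable instances. "Hard" means that a polynomial-time algorithm would imply P = NP.

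| Access to $\mathcal U$ | Optimal value | Optimal solution |
|---|---|---|
| freeness | hard | hard |
| membership, membership and freeness, or a list | polynomial | hard |
| path | polynomial | hard |
| path and freeness | polynomial [11] | polynomial [11] |

Our main positive result is that membership queries determine the optimal value in polynomial time (Theorem 5). For the value, this removes both subroutines required in [11, 12].

Membership queries do not provide a separation algorithm. Indeed, let $F$ consist of $t$ disjoint squares in $K_{2t,2t}$. Each of the $2^t-1$ nonempty unions of these squares is laceable, and all must be queried to confirm that $F$ is $\mathcal U$-free. We show instead that every relaxation has an efficiently computable optimum whose violated sets are all parts of one known partition of $V$. We add all violated constraints in each round, as in Clarkson's algorithm [1], and finish with Radon's argument for Helly's theorem [9].

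The hardness results are given in Theorem 10. They show that, unless P = NP, the bound in [11, Theorem 8] needs an additional assumption, such as access to the Hamilton paths. This does not affect the min-max theorem or the applications to sets of bounded size. Our reduction uses the fact that a violated set may be a union of several cycles. We claim nothing about the variant that forbids only a single cycle spanning $U$.

Finally, any one of the oracles yields a polynomial-time approximation scheme (Theorem 13).

### 1.3 Organization of the Paper

In § 2 we introduce a fractional form of shrinking, and in § 3 we derive an integrality theorem from it. The algorithm for the optimal value appears in § 4. Section 5 proves the hardness results, and § 6 gives the approximation scheme.

## 2 Fractional Shrinking

We identify edge sets with their incidence vectors, and write $\delta(v)$ for the set of edges at $v$. For $x\in\mathbf R^E$ and $S\subseteq V$, define
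$$\sigma_x(S)=|S|-x(E[S]),$$
and let
$$P(\mathcal U)=\{x\in[0,1]^E\mid x(\delta(v))\le2\ (v\in V),\ \ \sigma_x(U)\ge1\ (U\in\mathcal U)\}.$$
The integral points of $P(\mathcal U)$ are the $\mathcal U$-free 2-matchings.

For a 2-matching $F$, the number $\sigma_F(S)$ is a nonnegative integer. It is zero exactly when $S$ is a union of vertex sets of cycles of $F$, in which case we say that $F$ *closes* $S$. A set $S$ *splits* $W$ if $\emptyset\ne S\cap W\ne W$.

Following [6, 12], a weight $w\in\mathbf Q^E$ is *vertex-induced* on $U$ if some $\pi_U\in\mathbf Q^U$ satisfies $w(uv)=\pi_U(u)+\pi_U(v)$ for all $uv\in E[U]$. We call $w$ *admissible* if this holds for every $U\in\mathcal U$. The all-one weight is admissible.

Let $\mathcal W$ be a family of pairwise disjoint laceable sets with union $V_{\mathcal W}$, and put $E_{\mathcal W}=E\setminus\bigcup_{W\in\mathcal W}E[W]$. Let $Q(\mathcal W)$ be the set of pairs $(x,d)\in[0,1]^{E_{\mathcal W}}\times\mathbf R^{V_{\mathcal W}}$ satisfying
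$$
\begin{aligned}
x(\delta(v))&\le2 &&(v\notin V_{\mathcal W}),\\
x(\delta(v)\cap E_{\mathcal W})&\le d(v) &&(v\in V_{\mathcal W}),\\
d(W^+)=d(W^-)&\le1 &&(W\in\mathcal W).
\end{aligned}
$$

For $x\in P(\emptyset)$, define $p(x)=(x|_{E_{\mathcal W}},d)$, where $d(v)=2-x(\delta(v)\cap E[W])$ for $v\in W\in\mathcal W$. Then $d(W^+)=d(W^-)=\sigma_x(W)$. Hence $p(x)\in Q(\mathcal W)$ whenever $\sigma_x(W)\le1$ for all $W\in\mathcal W$.

If $S$ splits no member of $\mathcal W$, and $w$ is vertex-induced on every member of $\mathcal W$, then
$$\sigma_x(S)=|S|-x(E[S]\cap E_{\mathcal W})-\sum_{W\in\mathcal W,\,W\subseteq S}\bigl(|W|-d(W^+)\bigr),\tag{1}$$
$$w^\top x=\sum_{e\in E_{\mathcal W}}w(e)x(e)+\sum_{W\in\mathcal W}\sum_{v\in W}\pi_W(v)\bigl(2-d(v)\bigr).\tag{2}$$
Both right-hand sides are affine functions of $q=p(x)$. We denote them by $\sigma_q(S)$ and $w(q)$.

**Lemma 3.** *The polytope $Q(\mathcal W)$ is integral. For every $q\in Q(\mathcal W)$, there is $y\in P(\emptyset)$ such that $p(y)=q$ and $\sigma_y(S)\ge1$ for every $S$ that splits a member of $\mathcal W$.*

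*Proof.* Add a slack variable $s(v)\ge0$ to each degree inequality, eliminate $d$, and introduce $t_W\in[0,1]$ for the common value of $d(W^+)$ and $d(W^-)$. Apart from bounds on the variables, the system becomes
$$x(\delta(v))+s(v)=2\quad(v\notin V_{\mathcal W}),$$
$$\sum_{v\in W^\pm}\bigl(x(\delta(v)\cap E_{\mathcal W})+s(v)\bigr)-t_W=0\quad(W\in\mathcal W).$$
Negate the equations belonging to $V^-$. Every column then has at most one $+1$, at most one $-1$, and no other nonzero entry. The matrix is thus totally unimodular [10], and $Q(\mathcal W)$ is integral.

Let $(x,d)$ be an integral point. On each $W\in\mathcal W$ there are two possibilities.

- The vector $d$ is the incidence vector of a pair $u\in W^+$, $v\in W^-$. Add any Hamilton $u$–$v$ path of $G[W]$ to $x$.
- The vector $d$ is zero. Add a Hamilton cycle of $G[W]$. One exists, since an edge of $G[W]$ and a Hamilton path between its ends form such a cycle.

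The result is a 2-matching $F$ with $p(F)=(x,d)$ in which each $(W,F[W])$ is connected. If $S$ splits some $W$, then an edge of $F$ leaves $S$, so $\sigma_F(S)\ge1$.

For general $q$, write $q$ as a convex combination of integral points, and let $y$ be the same combination of the corresponding 2-matchings. □

## 3 An Integrality Theorem

Fix an admissible weight $w$. For $\mathcal L\subseteq\mathcal U$, let
$$\mu(\mathcal L)=\max\{w^\top x\mid x\in P(\mathcal L)\}.$$
The first assertion below is known from the linear programming formulation in [12]. We give a short proof that also yields the second.

**Theorem 4.** *Let $(G,\mathcal U)$ be laceable and $w$ admissible. Then $\mu(\mathcal U)$ is the maximum weight of a $\mathcal U$-free 2-matching.*

*If $\mathcal U$ is listed, one can find in polynomial time an edge set $F_0$, pairwise disjoint sets $W_1,\dots,W_l\in\mathcal U$, and vertices $u_i\in W_i^+$, $v_i\in W_i^-$ with the following property: adding any Hamilton $u_i$–$v_i$ path of each $G[W_i]$ to $F_0$ gives an optimal solution.*

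*Proof.* For a subfamily $\mathcal W\subseteq\mathcal U$ of pairwise disjoint sets, let $\mathcal U_{\mathcal W}$ consist of the members of $\mathcal U\setminus\mathcal W$ that split no member of $\mathcal W$. Consider
$$\max\{w(q)\mid q=(x,d)\in Q(\mathcal W),\ d(W^+)=1\ (W\in\mathcal W),\ \sigma_q(U)\ge1\ (U\in\mathcal U_{\mathcal W})\}.\tag{3}$$
By Lemma 3 and (1), its feasible region is the image under $p$ of the face
$$\{x\in P(\mathcal U)\mid\sigma_x(W)=1\ (W\in\mathcal W)\}.$$
Call $\mathcal W$ *good* if this face contains a point of weight $\mu(\mathcal U)$. The empty family is good.

Given a good family $\mathcal W$, take an optimal vertex $q$ of (3). By (2), it is the image of an optimal point of $P(\mathcal U)$. Suppose that $\sigma_q(U)=1$ for some $U\in\mathcal U_{\mathcal W}$. Add $U$ to $\mathcal W$ and remove the old members contained in $U$. The new family is good, and $\sum_{W\in\mathcal W}(|W|-1)$ has strictly increased.

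After at most $n$ such updates, no constraint indexed by $\mathcal U_{\mathcal W}$ is tight at $q$. Then $q$ is a vertex of a face of $Q(\mathcal W)$, and hence integral. It specifies $F_0$ and the pairs $u_i,v_i$. As in the proof of Lemma 3, every choice of Hamilton paths gives an integral point of $P(\mathcal U)$, and its weight is $\mu(\mathcal U)$.

For a listed family, (3) has polynomial size, and each $\pi_W$ is found by solving linear equations. No Hamilton path is needed to set up or solve (3). □

## 4 Computing the Optimal Value

We now turn to families of possibly exponential size.

**Theorem 5.** *Let $(G,\mathcal U)$ be laceable and $w$ admissible. In polynomial time, with at most $(m+2)n/4$ membership queries and no other access to $\mathcal U$, one can compute*

- *the maximum weight of a $\mathcal U$-free 2-matching,*
- *a point of $P(\mathcal U)$ of maximum weight, and*
- *a subfamily $\mathcal L\subseteq\mathcal U$ with $\mu(\mathcal L)=\mu(\mathcal U)$.*

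### 4.1 Algorithm Description

Let $x\in P(\emptyset)$. Two vertices are *$x$-linked* if $\sigma_x(S)\ge1$ for every $S\subseteq V$ containing exactly one of them. This is an equivalence relation, because a set separating $u$ from $v$ separates any third vertex from one of the two. We call its classes the *$x$-classes*.

Being linked can be expressed by linear constraints. Add a vertex $z$ adjacent to all of $V$. Give each $e\in E$ capacity $x(e)$, and each edge $vz$ capacity $2-x(\delta(v))$. The cut defined by $S\subseteq V$ has capacity $2\sigma_x(S)$, and every cut has a side avoiding $z$. Thus distinct vertices $u$ and $v$ are $x$-linked if and only if this network has a $u$–$v$ flow of value two. This condition is a linear system in $x$ and $O(m+n)$ flow variables. To link several pairs, we use a separate flow for each pair.

**Input:** A graph $G$, a membership oracle for $\mathcal U$ such that $(G,\mathcal U)$ is laceable, and an admissible weight $w$.

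**Output:** A point $x^*$, its weight, and a family $\mathcal L$.

**Step 0:** Put $\mathcal L:=\emptyset$ and $i:=1$.

**Step 1 (Linking):** Compute $\mu(\mathcal L)$ and put $\mathcal R:=\emptyset$. Examine each pair of distinct vertices once. Add it to $\mathcal R$ if some $x\in P(\mathcal L)$ of weight $\mu(\mathcal L)$ links this pair and all pairs already in $\mathcal R$. Finally, let $x_i$ be a point of $P(\mathcal L)$ of weight $\mu(\mathcal L)$ linking all pairs in $\mathcal R$.

**Step 2 (Queries):** Query every $x_i$-class with at least four vertices, and add to $\mathcal L$ those that belong to $\mathcal U$. If $i<m+2$, increase $i$ by one and go to Step 1.

**Step 3 (Termination):** Find a nonzero $\lambda\in\mathbf Q^{m+2}$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_ix_i=0$, scaled so that its positive entries sum to one. Return $\mathcal L$, the point
$$x^*=\sum_{\lambda_i>0}\lambda_ix_i=\sum_{\lambda_i<0}(-\lambda_i)x_i,\tag{4}$$
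and its weight.

The vector $\lambda$ exists because it is subject to only $m+1$ homogeneous equations.

### 4.2 Proof for Optimality

The key point is that Step 2 misses no violated constraint.

**Lemma 6.** *Every $U\in\mathcal U$ with $\sigma_{x_i}(U)<1$ is an $x_i$-class.*

*Proof.* Write $x=x_i$, and take $\mathcal L$ and $\mathcal R$ as they are when $x$ is computed. Apply Lemma 3 with $\mathcal W=\{U\}$ and $q=p(x)$ to obtain $y$.

If $S$ splits $U$, then $\sigma_y(S)\ge1$. Otherwise $\sigma_y(S)=\sigma_x(S)$ by (1). Hence
$$\sigma_y(S)\ge\min\{1,\sigma_x(S)\}\qquad(S\subseteq V).$$
It follows that $y\in P(\mathcal L)$ and that $y$ links every pair in $\mathcal R$. By (2), we also have $w^\top y=w^\top x=\mu(\mathcal L)$.

Let $u,v\in U$ be distinct. Every set separating them splits $U$, so they are $y$-linked. Thus $y$ satisfied the test made for $\{u,v\}$ in Step 1, and this pair belongs to $\mathcal R$. Consequently $U$ lies in one $x$-class. Since $\sigma_x(U)<1$, no vertex of $U$ is $x$-linked to a vertex outside $U$. □

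The Hamilton paths are used here only to show that a linear system is feasible. The algorithm never constructs $y$.

**Lemma 7.** *The output satisfies $x^*\in P(\mathcal U)$ and $w^\top x^*=\mu(\mathcal L)=\mu(\mathcal U)$.*

*Proof.* Fix $U\in\mathcal U$. The first time that some $x_i$ violates the constraint of $U$, Lemma 6 puts $U$ into $\mathcal L$, and all later points satisfy it. Hence at most one of $x_1,\dots,x_{m+2}$ violates this constraint.

The two convex combinations in (4) have disjoint index sets. One of them therefore uses only points satisfying the constraint, and $\sigma_{x^*}(U)\ge1$. This proves $x^*\in P(\mathcal U)$.

Since $\mathcal L$ only grows, every $x_i$ has weight at least $\mu(\mathcal L)$ for the final $\mathcal L$. Therefore
$$\mu(\mathcal U)\ge w^\top x^*\ge\mu(\mathcal L)\ge\mu(\mathcal U).\qquad\square$$

### 4.3 Complexity

Each round makes at most $n/4$ queries, so $|\mathcal L|\le(m+2)n/4$ throughout. Each round solves $O(n^2)$ linear programs of polynomial size. Their coefficients depend on earlier rounds only through $\mathcal L$, so the points $x_i$ have polynomial encoding length. Step 3 is Gaussian elimination. Theorem 5 now follows from Lemma 7 and Theorem 4.

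### 4.4 A Minimizer of the Min-Max Formula

For $X\subseteq V$, let $c(G-X)$ count the components of $G-X$ that have at most two vertices or whose vertex set belongs to $\mathcal U$. Put $f(X)=n+|X|-c(G-X)$. We state Takazawa's min-max theorem with singletons and edges treated as trivial members of the family, as is appropriate for simple 2-matchings.

**Theorem 8** ([11, Theorem 4])**.** *Every laceable instance satisfies $\nu(G,\mathcal U)=\min_{X\subseteq V}f(X)$.*

**Corollary 9.** *For a laceable instance, the following are computable in polynomial time with the membership oracle:*

(i) *a minimizer of $f$;*

(ii) *the set of vertices that have degree at most one in some maximum $\mathcal U$-free 2-matching;*

(iii) *the degree sequence of some maximum $\mathcal U$-free 2-matching.*

*Proof.* (i) Let $Y\subseteq V$, and let $\mathcal U-Y$ consist of the members disjoint from $Y$. Theorem 8 applied to $G-Y$ gives
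$$\min_{X\supseteq Y}f(X)=\nu(G-Y,\mathcal U-Y)+2|Y|.$$
By Theorem 5, we can therefore test whether $Y$ is contained in a minimizer. Grow $Y$ greedily while this holds. A maximal such $Y$ is itself a minimizer.

For the other assertions, we use weights $w(ab)=\pi(a)+\pi(b)$ with $\pi\in\mathbf Z^V$. These are always admissible.

(ii) To test $v$, put $\pi(v)=1$ and $\pi=2$ elsewhere. Then $w(F)=4|F|-\deg_F(v)$. The vertex $v$ has the stated property exactly when the optimal weight is at least $4\nu(G,\mathcal U)-1$.

(iii) Number the vertices $v_0,\dots,v_{n-1}$ and put $\pi(v_j)=3^n+3^j$. Then
$$w(F)=2\cdot3^n|F|+\sum_j3^j\deg_F(v_j).$$
The last sum is less than $3^n$. So a solution of maximum weight has maximum size, and its degrees are the lowest $n$ ternary digits of its weight. □

## 5 Hardness Theorems

In view of Theorem 4, only the Hamilton paths stand between a listed instance and an optimal solution. We show that this last step cannot be bypassed.

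**Theorem 10.** *Unless P = NP, none of the following can be done in polynomial time for all laceable instances.*

(i) *Given a list of $\mathcal U$, find a $\mathcal U$-free 2-matching of size at least $\nu(G,\mathcal U)-n^{1-\eta}$, where $\eta>0$ is fixed.*

(ii) *Given only the freeness oracle, compute $\nu(G,\mathcal U)$.*

(iii) *Given only the path oracle, find a maximum $\mathcal U$-free 2-matching.*

A reduction has to exclude small sets that are not laceable. We do so through their complements, using the fact that a 2-factor closes $S$ if and only if it closes $V\setminus S$.

### 5.1 Construction

We start from Karp's reduction of vertex cover to directed Hamiltonicity [4]. Let $\Gamma$ be a graph without isolated vertices, and let $1\le k\le|V(\Gamma)|$. By a *cover* we mean a vertex cover of $\Gamma$ of size at most $k$. Deciding whether a cover exists is NP-complete.

The digraph $D$ has nodes $g_0,\dots,g_k$. For each edge $e=ab$ of $\Gamma$, it also has a *gadget* consisting of the four nodes $(a,e,i)$ and $(b,e,i)$ with $i\in\{0,1\}$. The arcs inside this gadget are
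$$(a,e,0)\to(a,e,1),\qquad(b,e,0)\to(b,e,1),\qquad(a,e,i)\rightleftarrows(b,e,i).$$
For each vertex $a$ of $\Gamma$, with incident edges $e_1,\dots,e_r$, add the *track arcs* of $a$:
$$g_{j-1}\to(a,e_1,0),\qquad(a,e_l,1)\to(a,e_{l+1},0),\qquad(a,e_r,1)\to g_j,$$
for $1\le j\le k$ and $1\le l<r$.

**Lemma 11.**

(a) *If a cover exists, then $D$ has a Hamilton path from $g_0$ to $g_k$.*

(b) *Let $A$ be an arc set in which every gadget node has in-degree and out-degree one, and every $g_j$ has out-degree at most one. If $A$ enters every gadget, then a cover can be read off from $A$.*

*Proof.* (a) Enlarge the cover to $\{a_1,\dots,a_k\}$. Travel from $g_{j-1}$ to $g_j$ along the track of $a=a_j$. In the gadget of $e=ab$, use $(a,e,0)\to(a,e,1)$ if $b$ is in the cover. Otherwise visit $(a,e,0),(b,e,0),(b,e,1),(a,e,1)$ in this order.

(b) Select $a$ if $A$ contains a track arc of $a$ leaving some $g_j$. Only $g_0,\dots,g_{k-1}$ have such arcs, so at most $k$ vertices are selected.

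Suppose that a track arc in $A$ leaves $(a,e,1)$, where $e=ab$. Then $(b,e,1)$ must be entered from $(b,e,0)$. Hence $(b,e,0)\to(a,e,0)$ is not in $A$, and $(a,e,0)$ is entered by a track arc.

Every gadget is entered by a track arc of one of the ends of its edge. Following that track backwards shows that this end is selected. □

For an integer $t\ge1$, construct a bipartite graph $G_t=(V,E)$ as follows.

1. Take $17t+4$ copies of $D$ in cyclic order. Add an arc from $g_k$ in each copy to $g_0$ in the next.
2. Replace every node by a path on four vertices, called a *block*, that starts in $V^-$ and ends in $V^+$. Replace every arc by an edge from the last vertex of its tail block to the first vertex of its head block.
3. Add $4t+1$ *hub vertices* to each color class. Join each hub vertex to all vertices of the other class, including the hub vertices there.

A *gadget set* consists of the 16 vertices arising from one gadget in one copy of $D$.

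**Lemma 12.**

(a) *If a cover exists, then $V\setminus S$ is laceable whenever $S$ is a union of at most $t$ gadget sets. In particular, $V$ is laceable and $G_t$ is Hamiltonian.*

(b) *From any 2-factor $F$ of $G_t$, one can find in polynomial time either a cover or $t$ distinct gadget sets closed by $F$.*

*Proof.* (a) By Lemma 11(a), some cycle visits exactly the non-hub vertices and traverses each block from its first vertex to its last. Divide the hub vertices into $4t+1$ pairs of opposite colors.

Replace each of the at most $4t$ blocks in $S$ by a hub pair, traversed from $V^-$ to $V^+$. Insert all remaining pairs but one between consecutive blocks or pairs. This gives a cycle $C$ spanning $V\setminus(S\cup\{h^+,h^-\})$, where $h^\pm\in V^\pm$ is the unused pair.

Orient $C$, and let a prime denote the predecessor on $C$. For $u\in V^+\setminus S$ and $v\in V^-\setminus S$, a Hamilton $u$–$v$ path of $G_t-S$ is obtained as follows.

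- If both lie on $C$, go forwards from $u$ to $v'$, then to $h^-,h^+,u'$, and then backwards to $v$.
- If $u=h^+$ and $v$ lies on $C$, take $h^+,h^-,v'$ and go backwards to $v$. The case where $v=h^-$ and $u$ lies on $C$ is symmetric.
- If $u=h^+$ and $v=h^-$, delete an edge of $C$ and attach each of $u,v$ to the end of the opposite color.

(b) At most $16t+4$ edges of $F$ meet the hub vertices. So at least $t$ copies of $D$ are met by none of these edges.

In such a copy, the two middle vertices of every block force all three edges of the block into $F$. Each end of a block then has exactly one further edge. These edges define an arc set with the degrees required in Lemma 11(b).

If this arc set enters every gadget, we obtain a cover. Otherwise some gadget contains four of its arcs. The corresponding gadget set spans $12+4=16$ edges of $F$ and is closed. Thus either one of the $t$ copies yields a cover, or each yields a closed gadget set. □

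### 5.2 Proof of Theorem 10

In each case we run the assumed algorithm on an instance built from $(\Gamma,k)$, and stop it if it exceeds its polynomial time bound. We answer "yes" only when we have found and checked a cover. It therefore suffices to show that we find a cover whenever one exists. Assume that one exists, so that Lemma 12(a) applies.

**Assertion (i).** We may assume $\eta\le1$. Take $G_1=(V,E)$ and
$$\mathcal U_1=\{V\setminus S\mid S\text{ is a gadget set}\}.$$
This instance is laceable. A Hamilton cycle is $\mathcal U_1$-free, so the optimal value is $|V|$. A $\mathcal U_1$-free 2-factor closes no gadget set, and hence yields a cover by Lemma 12(b).

Give the algorithm $N=|V|^{\lceil1/\eta\rceil}$ disjoint copies of this instance. Their optimal value is $n=N|V|$, and $n^{1-\eta}<N$. The output is therefore a $\mathcal U_1$-free 2-factor in at least one copy.

**Assertion (ii).** Run the algorithm on $(G_1,\mathcal U_1)$, answering its queries from the list. The instance $(G_1,\mathcal U_1\cup\{V\})$ is also laceable, and has a smaller optimal value. The two freeness oracles differ only on $\mathcal U_1$-free 2-factors. The algorithm must therefore query such a 2-factor, and this query yields a cover.

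**Assertion (iii).** Let $n^c$ bound the running time. Since $G_t$ has $n=O(t|V(D)|)$ vertices, we can choose $t=O(\log|V(D)|)$ with $2^t>n^c$. Run the algorithm on $(G_t,\emptyset)$, answering every query negatively. It returns a 2-factor $F$.

Suppose that Lemma 12(b) gives $t$ closed gadget sets instead of a cover. For each of their $2^t$ unions $S$, the set $V\setminus S$ is laceable and closed by $F$. One of these sets, say $U$, was never queried. On the laceable instance $(G_t,\{U\})$, the algorithm receives the same answers and again returns $F$. But $F$ is not $\{U\}$-free, a contradiction. □

## 6 An Approximation Scheme

Theorem 10(i) rules out a fully polynomial-time approximation scheme for listed instances, unless P = NP. Every fixed relative error can nevertheless be achieved.

**Theorem 13.** *Let $(G,\mathcal U)$ be laceable and let $s\ge4$ be an integer. With any one of the three oracles, a $\mathcal U$-free 2-matching of size at least $(1-1/s)\,\nu(G,\mathcal U)$ can be found in $n^{O(s)}$ time.*

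*Proof.* First list the family $\mathcal U_0$ of members with fewer than $s$ vertices. This is immediate with the membership or path oracle. With the freeness oracle, search exhaustively for a Hamilton cycle of $G[U]$. The set $U$ is a member exactly when such a cycle exists and is not $\mathcal U$-free.

For $Z\subseteq V$, let $\nu_0(Z)$ be the maximum size of a $\mathcal U_0$-free 2-matching in $G[Z]$. We can find such a 2-matching by Theorem 4, using exhaustive search for the Hamilton paths.

For a path $R=v_1\cdots v_s$ in $G[Z]$, let $G_R$ be obtained from $G[Z]$ by deleting every edge outside $R$ that meets $\{v_1,\dots,v_{s-1}\}$. No cycle of $G_R$ meets these vertices. Hence only the members of $\mathcal U_0$ contained in $Z\setminus\{v_1,\dots,v_{s-1}\}$ matter, and they remain laceable. So we can also find a maximum $\mathcal U_0$-free 2-matching $F_R$ of $G_R$.

We may assume that $F_R$ contains $R$. Indeed, add the missing edges of $R$, and delete one other edge at $v_s$ if its degree becomes three. This creates no cycle and does not decrease the size. The component of $F_R$ containing $R$ is then a path with at least $s$ vertices.

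Starting from $Z=V$ and $F=\emptyset$, proceed as follows.

**Step 1:** If some $R$ satisfies $|F_R|\ge\nu_0(Z)-1$, let $T$ be the component of $F_R$ containing $R$. Add $E(T)$ to $F$, delete $V(T)$ from $Z$, and repeat Step 1.

**Step 2:** Add a maximum $\mathcal U_0$-free 2-matching $F^*$ of $G[Z]$ to $F$, and return $F$.

Whenever a path is removed in Step 1,
$$\nu_0(Z)\le|F_R|+1\le|V(T)|+\nu_0(Z\setminus V(T)),$$
and $|E(T)|\ge(1-1/s)|V(T)|$. Summing over the iterations gives
$$|F|\ge(1-1/s)\,\nu_0(V)\ge(1-1/s)\,\nu(G,\mathcal U).$$

Suppose that $F$ closes some $U\in\mathcal U$. All cycles of $F$ belong to $F^*$, so $F^*$ closes $U$, and $|U|\ge s$. Replace $F^*[U]$ by a Hamilton path of $G[U]$, and let $R$ consist of its first $s$ vertices. No new cycle arises, so the result is a $\mathcal U_0$-free 2-matching of $G_R$ of size $\nu_0(Z)-1$. This contradicts the termination of Step 1. Hence $F$ is $\mathcal U$-free.

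There are $O(n)$ iterations, and each solves $O(n^s)$ listed instances of size $n^{O(s)}$. □
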